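\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newcommand{\eps}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\Th}{\Theta}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calN}{\mathcal N}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{A Shorter Way Through the Dark: One Coupling for Approximated ABC and Synthetic Likelihood Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-free MCMC spends much of its time simulating data. Levi and Craiu reduced this cost by estimating the likelihood from the nearest neighbours in a store of earlier simulations, and they bounded the total variation and mean squared errors of the resulting samplers. We give a short, self-contained proof of their ergodicity theorem, with the same constants. Chebyshev's inequality at a single point replaces the almost sure uniform consistency theorem for nearest neighbour regression, and one coupling recursion yields both error bounds. For Approximate Bayesian Computation, the argument extends to likelihoods with zeros and to the non-Markovian sampler that keeps one growing store throughout the run.
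\end{abstract}

\section{Introduction}
\label{sec:intro}

Many statistical models are easy to simulate but have no tractable likelihood. Approximate Bayesian Computation (ABC) \citep[see, for example,][]{marjoram} and Bayesian Synthetic Likelihood (BSL) \citep{wood,price} substitute for the likelihood a function $h$ defined through the simulator. Given a prior density $p$ on $\Th\subset\mathbf R^d$, inference is then based on
\begin{equation}
\mu(d\theta)=\frac{p(\theta)h(\theta)}{c}\,d\theta,\qquad c=\int_\Th p(\theta)h(\theta)\,d\theta>0.
\label{eq:post}
\end{equation}
Estimating $h$ from scratch at every Metropolis--Hastings step is expensive. The AABC and ABSL samplers of \citet{lc} use instead a $k$-nearest-neighbour (kNN) estimate $\hat h_N$ built from $N$ stored simulations. Their main result, Theorem 7.5 with its Corollary 7.5.1, bounds the error of these samplers for large $N$. Throughout, we refer to the arXiv version of their paper.

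The original proof starts from the theorem of \citet{cheng} that $\sup_x|\hat h_N(x)-h(x)|\to0$ almost surely. It deduces convergence of the transition kernels as in \citet{alquier}, and takes uniform ergodicity from \citet{mt}. Following \citet{jmmd}, it then uses a telescoping identity, a Doeblin condition for the perturbed kernels, a covariance inequality and a bias--variance decomposition of the ergodic average. Coupling proofs of such perturbation bounds are available \citep{jm,rsq}, but they take the accuracy of the kernel as given.

Two observations shorten the argument. First, an accept/reject decision reads $\hat h_N$ at only two points. It is therefore enough to control $\sup_x\Pr(|\hat h_N(x)-h(x)|>\delta)$, with the supremum \emph{outside} the probability, and Chebyshev's inequality does this. Second, an exact stationary chain started afresh at time $s$ is independent of the sampler's state at time $s$, yet it usually agrees with the sampler soon afterwards. This bounds every cross term of the mean squared error directly, so no separate mixing or covariance analysis of the perturbed chain is needed. We invoke no consistency, ergodicity or perturbation theorem.

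The tools themselves are known. Driving independence samplers with common random numbers goes back to \citet{liu} and \citet{mg}. \citet{nfw} coupled an exact and a noisy sampler in this way, computed the separation probability in equilibrium, and noted that independence samplers coalesce again. Our recursion \eqref{eq:rec} is the one in \citet[Theorem 19.2.1]{rsq}; see also \citet{jm}. Pointwise control of the acceptance error is the approach of \citet{alquier}. Measuring dependence by coupling with an independent variable is in the spirit of \citet{berbee}, and conditioning on the design is standard for kNN \citep{stone,bd}. Our contribution is to combine these into a short proof, with a direct estimate for the random linear weights and an extension to reused simulations.

Section~\ref{sec:meth} defines the samplers. Section~\ref{sec:theory} states the results and then proves them, and Section~\ref{sec:conc} concludes.

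\section{Approximated ABC (AABC) and Approximated BSL (ABSL)}
\label{sec:meth}

Let $q$ be the proposal density on $\Th$, and let $\Th_0$ be the support of the corresponding measure. A \emph{history of size} $N\ge4$ is an i.i.d.\ sample $\calZ_N=\{\tilde\zeta_n,Y_n\}_{n=1}^N$, where $\tilde\zeta_n\sim q$ and $Y_n$ is computed from data simulated at $\tilde\zeta_n$. Given $x\in\Th$, label the sample so that the distances $r_n=\|\tilde\zeta_n-x\|$ increase with $n$; ties have probability zero. With $K=\lfloor\sqrt N\rfloor$, the kNN estimate of $\varphi(x)=E[Y\mid\tilde\zeta=x]$ is
\begin{equation}
\hat\varphi_N(x)=\frac1T\sum_{n=1}^K W_nY_n,\qquad T=\sum_{n=1}^K W_n,
\label{eq:knn}
\end{equation}
where the weights are \emph{uniform}, $W_n=1$, or \emph{linear}, $W_n=1-r_n/r_K$. Write $s_0$ for the observed summary statistic.

\begin{itemize}
\item[(AABC)] Here $Y$ is the indicator that a simulated summary lies within a fixed threshold of $s_0$. We set $h=\varphi$ and $\hat h_N=\hat\varphi_N$.
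\item[(ABSL)] Here $Y=m^{-1}\sum_{j=1}^m\big(s^{(j)},s^{(j)}s^{(j)\top}\big)$ for $m$ independently simulated summaries. We set $h=\Phi(\varphi)$ and $\hat h_N=\Phi(\hat\varphi_N)$, where $\Phi(a,B)=\calN(s_0;a,B-aa^\top)$ is the Gaussian density at $s_0$. If $B-aa^\top$ is singular we put $\Phi=0$; this choice plays no role.
\end{itemize}

Let $(\zeta_t,U_t)_{t\ge1}$ be i.i.d.\ with law $q\otimes\mathcal U(0,1)$. Step $t$ uses a history of non-random size $N_t$. The sequence $(\zeta_t,U_t)_{t\geq1}$, the collection of histories and the initial state $\theta^{(0)}\sim\nu$ are independent of one another. Put $w=ph/q$ and $\hat w_t=p\hat h_{N_t}/q$, the latter computed from the history of step $t$. The exact and approximate updates are the random maps
\begin{equation}
F_t(x)=\begin{cases}\zeta_t&\text{if }U_tw(x)\le w(\zeta_t),\\ x&\text{otherwise,}\end{cases}
\qquad
\hat F_t(x)=\begin{cases}\zeta_t&\text{if }U_t\hat w_t(x)\le\hat w_t(\zeta_t),\\ x&\text{otherwise.}\end{cases}
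\label{eq:maps}
\end{equation}
This includes the usual convention that a proposal is accepted when the Hastings ratio has a zero denominator. The sampler is $\theta^{(t)}=\hat F_t(\theta^{(t-1)})$, and $\mu_t$ denotes the law of $\theta^{(t)}$.

Let $P(x,\cdot)$ be the law of $F_t(x)$. It preserves $\mu$, because $q(x)q(z)\min\{w(x),w(z)\}$ is symmetric in $(x,z)$. For a history of size $N$, let $\hat P_N(x,\cdot)$ be the law of $\hat F_t(x)$, and let
\[
e_N(x)=\Pr\big(\hat F_t(x)\ne F_t(x)\big)
\]
be the probability of a wrong decision at $x$. Both quantities average over the history.

{\it Remark 1:} The process analyzed by \citet{lc} is the Markov chain with kernels $\hat P_{N_1},\hat P_{N_2},\ldots$, which is what \eqref{eq:maps} produces when the histories of different steps are independent. We call it the \emph{averaged chain}. An implementation keeps one growing history, so that $(\theta^{(t)})$ is in general not Markov. That case is covered by Theorem~\ref{thm:reuse}.

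\section{Theoretical Justifications}
\label{sec:theory}

We begin with the only property of the kNN estimate that will be needed.

\begin{lemma}[kNN at one point]
\label{lem:knn}
Suppose that $q$ is bounded, $\Th_0$ is compact and $Y$ is real-valued, with $\varphi$ continuous on $\Th_0$ and $\mathrm{Var}(Y\mid\tilde\zeta)\le\sigma^2$. Then, for either choice of weights and every $\delta>0$,
\[
\sup_{x\in\Th_0}\Pr\big(|\hat\varphi_N(x)-\varphi(x)|>\delta\big)\to0\qquad\text{as }N\to\infty.
\]
\end{lemma}

The next lemma turns a bound on wrong decisions into error bounds. For bounded measurable $f$ and $0<a\le1$, write $|f|=\sup_x|f(x)|$ and
\begin{align*}
\mathrm{MSE}_M(f)&=E\Big[\Big(\mu f-\frac1M\sum_{t=0}^{M-1}f(\theta^{(t)})\Big)^2\Big],\\
V_M(a)&=\frac1{M^2}\sum_{s,t=0}^{M-1}(1-a)^{|t-s|}
=\frac1M+\frac2{a^2}\Big(\frac{(1-a)^{M+1}-(1-a)}{M^2}+\frac{(1-a)-(1-a)^2}{M}\Big).
\end{align*}

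\begin{lemma}[Coupling bounds]
\label{lem:couple}
Suppose that $L=\sup w<\infty$, and put $\beta=c/L$. If $e_{N_t}(x)\le\eta$ for all $t$ and $x$, then the averaged chain satisfies
\begin{align}
\|\mu_t-\mu\|_{TV}&\le(1-\beta)^t\|\mu-\nu\|_{TV}+\eta\sum_{j=0}^{t-1}(1-\beta)^j,\label{eq:tv0}\\
\mathrm{MSE}_M(f)&\le4|f|^2\big(V_M(\beta)+\eta/\beta\big).\label{eq:mse0}
\end{align}
\end{lemma}

The main theorem concerns three conditions on constants $\al\in(0,1)$ and $\eps>0$:
\begin{itemize}
\item[\bf(A1)] $\sup_{x,y\in\Th}\|P(x,\cdot)-P(y,\cdot)\|_{TV}<1-\al$ (Doeblin condition).
\item[\bf(A2)] $\sup_{x\in\Th}\|\hat P_N(x,\cdot)-P(x,\cdot)\|_{TV}<\eps$.
\item[\bf(A3)] $\eps<\min\{\al/2,(1-\al)/2\}$.
\end{itemize}
Its hypotheses are drawn from the following list.
\begin{itemize}
\item[\bf(B0)] $h>0$ on $\Th$, and $\Th_0=\Th$.
\item[\bf(B1)] $\Th$ is compact.
\item[\bf(B2)] $q$ is positive and continuous on $\Th$.
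\item[\bf(B3)] $p$ is positive and continuous on $\Th$.
\item[\bf(B4)] $h$ is continuous.
\item[\bf(B5)] The estimate is \eqref{eq:knn}, with uniform or linear weights.
\item[\bf(B6)] The first and second moments of the summary $s$ are continuous in $\theta$.
\item[\bf(B7)] The entries of $s$ and $ss^\top$ have variances bounded in $\theta$.
\item[\bf(B8)] $\det\mathrm{Var}(s\mid\theta)>a_0>0$ for all $\theta$.
\end{itemize}
Conditions (B1)--(B8) are those of \citet{lc}. Condition (B0) is missing from their list but is used in their proof: its two parts are hypotheses of their Theorems 7.1 and 7.6, respectively. Remark 2 shows that (A2) can fail without either part, and Theorem~\ref{thm:reuse} shows that the error bounds need neither.

\begin{theorem}[Ergodicity of AABC; \citealp{lc}]
\label{thm:main}
Assume (B0)--(B5). Then there exist $\al$ and $\eps$ satisfying (A1) and (A3). For every such pair there is an $N_0$ such that (A2) holds for all $N\ge N_0$. Moreover, if all $N_t\ge N_0$, then for every $\nu$, $M\ge1$ and bounded $f$ the averaged chain satisfies
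\begin{align}
\Big\|\mu-\frac1M\sum_{t=0}^{M-1}\mu_t\Big\|_{TV}&\le G_M\|\mu-\nu\|_{TV}+\frac\eps\al(1-G_M),\label{eq:tv}\\
\mathrm{MSE}_M(f)&\le4|f|^2\Big(G_M+\frac\eps\al(1-G_M)\Big)^2+8|f|^2V_M(\al^*),\label{eq:mse}
\end{align}
where $G_M=\{1-(1-\al)^M\}/(M\al)$ and $\al^*=\al+2\eps$.
\end{theorem}

\begin{corollary}[Ergodicity of ABSL; \citealp{lc}]
\label{cor:absl}
Under (B0)--(B8), the conclusions of Theorem~\ref{thm:main} hold for ABSL.
\end{corollary}

The last result goes beyond the original theorem and is not used in proving it.

\begin{theorem}[AABC with a reused history]
\label{thm:reuse}
Consider AABC under (B1)--(B5) only, with arbitrary dependence between the histories of different steps. Let $\beta_0=c/\max(p/q)$. Every $\al\in(0,\beta_0)$ satisfies (A1), and for every $\eps$ satisfying (A3) there is an $N_0$ such that \eqref{eq:tv} and \eqref{eq:mse} hold whenever all $N_t\ge N_0$. If $N_t\to\infty$, then $\|\mu_t-\mu\|_{TV}\to0$ and $\mathrm{MSE}_M(f)\to0$.
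\end{theorem}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Lemma~\ref{lem:knn}]
It suffices to prove convergence in probability along an arbitrary non-random sequence $x=x_N\in\Th_0$. Condition on the design points $\tilde\zeta_n$. The bias of \eqref{eq:knn} is then at most $\omega(r_K)$, where $\omega$ is the modulus of continuity of $\varphi$. Its variance is at most $\sigma^2\sum_nW_n^2/T^2\le\sigma^2/T$. By Chebyshev's inequality,
\[
\Pr\big(|\hat\varphi_N(x)-\varphi(x)|>\omega(r_K)+\delta\big)\le E\min\{1,\sigma^2/(\delta^2T)\}.
\]
So we need only show that $r_K\to0$ and $T\to\infty$ in probability.

Given $\rho>0$, cover $\Th_0$ by finitely many balls of radius $\rho$ centred in $\Th_0$. Each has positive $q$-probability and $K/N\to0$. By the law of large numbers, with probability tending to one they all contain at least $K$ design points, and then $r_K\le2\rho$.

For uniform weights, $T=K\to\infty$. For linear weights, let $u_n$ be the $q$-probability of the ball with centre $x$ and radius $r_n$. The volume of a spherical shell gives
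\[
u_K-u_n\le C(r_K^d-r_n^d)\le Cd\,r_K^d\,W_n\qquad(n\le K),
\]
where $C$ is $\sup q$ times the volume of the unit ball. Summing over $n\le k=\lfloor K/2\rfloor$,
\[
Cd\,r_K^d\,T\ge k(u_K-u_k).
\]
The distance $\|\tilde\zeta-x\|$ has a continuous distribution, so the $u_n$ are the order statistics of $N$ uniform variables. Thus $Eu_n=n/(N+1)$ and $\mathrm{Var}(u_n)\le n/N^2$. Since $K^2/N\to1$, it follows that $k(u_K-u_k)\to1/4$ in probability. Together with $r_K\to0$, this forces $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
The event $R_t=\{U_tL\le w(\zeta_t)\}$ has probability $c/L=\beta$, and on it the map $F_t$ is constant, with value $\zeta_t$.

Fix $s\ge0$. Take $X_s\sim\mu$ and put $X_t=F_t(X_{t-1})$ for $t>s$, with $X_s$ chosen in one of the two ways below. In both, $(\zeta_t,U_t)$ is independent of $(\theta^{(t-1)},X_{t-1})$, so that $X_t\sim\mu$. Let $D_t=\Pr(\theta^{(t)}\ne X_t)$.

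If $\theta^{(t)}\ne X_t$, then either $\hat F_t(\theta^{(t-1)})\ne F_t(\theta^{(t-1)})$ or $F_t(\theta^{(t-1)})\ne F_t(X_{t-1})$. The first event has probability at most $\eta$, since $\theta^{(t-1)}$ is independent of $(F_t,\hat F_t)$. The second requires both that $\theta^{(t-1)}\ne X_{t-1}$ and that $R_t$ fails, and these are independent events. Hence
\begin{equation}
D_t\le(1-\beta)D_{t-1}+\eta\qquad(t>s).
\label{eq:rec}
\end{equation}

For \eqref{eq:tv0}, take $s=0$ and let $(\theta^{(0)},X_0)$ be a maximal coupling of $\nu$ and $\mu$, independent of all the updates. Then $D_0=\|\mu-\nu\|_{TV}$ and $\|\mu_t-\mu\|_{TV}\le D_t$. Now iterate \eqref{eq:rec}.

For \eqref{eq:mse0}, let $s\le t$ and draw $X_s$ independently of everything else. Then $X_t$ is a function of $X_s$ and $(\zeta_j,U_j)_{s<j\le t}$, so it is independent of $\theta^{(s)}$. With $g=f-\mu f$, this gives $E[g(\theta^{(s)})g(X_t)]=0$. Therefore
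\begin{equation}
E\big[g(\theta^{(s)})g(\theta^{(t)})\big]
=E\big[g(\theta^{(s)})\{f(\theta^{(t)})-f(X_t)\}\big]
\le4|f|^2D_t.
\label{eq:cross}
\end{equation}
By \eqref{eq:rec}, $D_t\le(1-\beta)^{t-s}+\eta/\beta$. The left side of \eqref{eq:cross} is symmetric in $s$ and $t$, and its average over $0\le s,t<M$ is $\mathrm{MSE}_M(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Doeblin condition.} The continuous function $w$ attains its maximum $L$ at some $x^*$. Since $F_t$ is constant on $R_t$, the supremum in (A1) is at most $1-\beta$. It equals $1-\beta$, because $P(x^*,\{x^*\})=1-\beta$ and $P(y,\{x^*\})=0$ for $y\ne x^*$. So (A1) holds exactly when $\al<\beta$, and (A3) then holds for all small $\eps$. Fix any such pair and put $\lambda=\eps/\al<1/2$.

\emph{Wrong decisions.} Let $\Delta=|\hat w_t-w|$. If the two tests in \eqref{eq:maps} disagree at $x$, then $|U_tw(x)-w(\zeta_t)|\le\Delta(x)+\Delta(\zeta_t)$. Thus either one of these two errors exceeds $\delta$, or $U_t$ lies within $2\delta/w(x)$ of $w(\zeta_t)/w(x)$. Since $U_t$, $\zeta_t$ and the history are independent,
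\begin{equation}
e_N(x)\le2\sup_{y\in\Th_0}\Pr\big(\Delta(y)>\delta\big)+\frac{4\delta}{w(x)}\qquad(x\in\Th_0,\ w(x)>0).
\label{eq:wrong}
\end{equation}
The first term tends to zero by Lemma~\ref{lem:knn}, as $p/q$ is bounded. Also $\min w>0$ and $\delta$ is arbitrary, so $\sup_xe_N(x)\to0$. Choose $N_0$ such that
\[
\sup_xe_N(x)\le\eta:=(1-2\lambda)\eps^2\qquad\text{for all }N\ge N_0.
\]
Then $\|\hat P_N(x,\cdot)-P(x,\cdot)\|_{TV}\le e_N(x)\le\eta<\eps$, which is (A2), and Lemma~\ref{lem:couple} applies.

\emph{Constants.} It remains to weaken \eqref{eq:tv0} and \eqref{eq:mse0} to the stated forms. Replacing $(\beta,\eta)$ by $(\al,\eps)$ in \eqref{eq:tv0} and averaging over $t<M$ gives \eqref{eq:tv}. Next, put $b=\lambda+(1-\lambda)G_M\ge\lambda$, the quantity squared in \eqref{eq:mse}. We have $\eta/\beta\le(1-2\lambda)\lambda^2\le(1-2\lambda)b^2$, so \eqref{eq:mse} follows from \eqref{eq:mse0} provided that
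\[
V_M(\beta)\le2V_M(\al^*)+2\lambda b^2.
\]
As $V_M$ is non-increasing, this is immediate when $\al^*\le\beta$, that is, for all small $\eps$. For the remaining $\eps$, note that $a\{V_M(a)+1/M\}=2M^{-2}\sum_{t=1}^M\{1-(1-a)^t\}$ increases with $a$. Since $\al^*=(1+2\lambda)\al<1$ and $V_M\ge1/M$,
\[
V_M(\beta)\le V_M(\al)\le(1+2\lambda)V_M(\al^*)+\frac{2\lambda}M\le2V_M(\al^*)+\frac{4\lambda-1}M.
\]
Finally, $4\lambda-1\le4\lambda^2$ and $b^2\ge4\lambda(1-\lambda)G_M\ge2\lambda/M$, so the last term is at most $2\lambda b^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:absl}]
By (B6) and (B7), Lemma~\ref{lem:knn} applies to each coordinate of $Y$. By (B6) and (B8), $\varphi(\Th)$ is a compact subset of the open set where $B-aa^\top$ is positive definite, so $\Phi$ is uniformly continuous on a neighbourhood of $\varphi(\Th)$. Hence $\sup_x\Pr(|\hat h_N(x)-h(x)|>\delta)\to0$ for every $\delta>0$. The preceding proof used nothing else about $\hat h_N$.
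\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
As $h$ and $\hat h_N$ take values in $[0,1]$, both $w$ and $\hat w_t$ are at most $L_0=\max(p/q)$. Repeat the proof of Lemma~\ref{lem:couple} with $L_0$ in place of $L$. Now $\Pr(R_t)=\beta_0$, which gives (A1). The state $\theta^{(t-1)}$ may depend on the history of step $t$, but $X_{t-1}$ does not, so we count wrong decisions at $X_{t-1}$. If $\theta^{(t)}\ne X_t$, one of the following occurs.
\begin{itemize}
\item[(i)] $\theta^{(t-1)}\ne X_{t-1}$ and $R_t$ fails. This has probability $(1-\beta_0)D_{t-1}$.
\item[(ii)] $\theta^{(t-1)}=X_{t-1}$ and $\hat F_t(X_{t-1})\ne F_t(X_{t-1})$. This has probability at most $\int e_{N_t}\,d\mu$.
\item[(iii)] $R_t$ occurs and the sampler rejects. Then $\hat w_t(\zeta_t)<U_tL_0\le w(\zeta_t)$, which has probability at most $E|\hat h_{N_t}(\zeta_t)-h(\zeta_t)|$.
\end{itemize}
Thus \eqref{eq:rec} holds with $\beta_0$ in place of $\beta$ and $\eta_{N_t}$ in place of $\eta$, where
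\[
\eta_N=\int e_N\,d\mu+\int E|\hat h_N(z)-h(z)|\,q(z)\,dz.
\]
The bound \eqref{eq:wrong} applies to $\mu$-almost every $x$, so $\eta_N\to0$ by Lemma~\ref{lem:knn} and bounded convergence. The passage from \eqref{eq:rec} to \eqref{eq:tv} and \eqref{eq:mse} is unchanged.

If $N_t\to\infty$, then $D_t\le(1-\beta_0)^{t-s}+\kappa_t$ with $\kappa_t=\sum_{j=1}^t(1-\beta_0)^{t-j}\eta_{N_j}\to0$. Hence $\|\mu_t-\mu\|_{TV}\to0$, and \eqref{eq:cross} gives
\[
\mathrm{MSE}_M(f)\le4|f|^2\Big(V_M(\beta_0)+\frac2M\sum_{t=0}^{M-1}\kappa_t\Big)\to0.\qedhere
\]
\end{proof}

{\it Remark 2:} Neither part of (B0) can be dropped from the assertion (A2). In both examples below, $p=q=1$ on $\Th$, the weights are uniform, and (B1)--(B5) hold.
\begin{itemize}
\item Let $\Th=[0,1]\cup\{2\}$, with $h=1/2$ on $[0,1]$ and $h(2)=1$. Every value of $\hat h_N$ is a mean of $K$ Bernoulli$(1/2)$ variables. Hence $\hat P_N(2,\{2\})\to0$, whereas $P(2,\{2\})=1/2$.
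\item Let $\Th=[0,1]$, $h(x)=\max(x-1/2,0)^2$ and $x_N=1/2+N^{-1/2}$. With probability tending to one, $[1/2,1/2+2N^{-1/2}]$ contains at least $K$ design points. The expected number of these with $Y_n=1$ is $O(N^{-1/2})$, so $\Pr(\hat h_N(x_N)=0)\to1$. Under the rule \eqref{eq:maps}, $\hat P_N(x_N,[0,1/2])\to1/2$, whereas $P(x_N,[0,1/2])=0$.
\end{itemize}

\section{Conclusion}
\label{sec:conc}

The ergodicity of AABC and ABSL follows from a variance bound at one point and the recursion \eqref{eq:rec}. For AABC the same recursion shows that a sampler with a growing history converges to the target \eqref{eq:post} itself.

Like the original theorem, our results keep the proposal and the ABC threshold fixed and leave $N_0$ unquantified. The intermediate bound \eqref{eq:mse0} is linear in the one-step error, whereas the general Markov bounds of \citet{jmmd} are quadratic. This affects only the choice of $N_0$, but it would matter for rates in $N$. The proof of Theorem~\ref{thm:reuse} uses $\hat h_N\le1$, and we do not claim its analogue for ABSL, where the estimated likelihood can be unbounded.

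\end{document}
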